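# A short proof, and a correction, of the inadmissibility of the Horvitz–Thompson estimator under network interference

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Karwa and Airoldi (2023) states that the Horvitz–Thompson (H-T) estimator is inadmissible among linear estimators whenever the treatment–exposure counts are random. We show that this statement is false, so it cannot be proved as it stands. One counterexample is a completely randomized experiment on four units. We replace the hypothesis by the exact condition under which a constant multiple of the H-T estimator dominates it. The corrected theorem covers every design and exposure mapping, and it follows in a few lines from one identity.

For Bernoulli designs, inspecting three treatment assignments shows that the H-T estimator is inadmissible exactly when the interference graph has an edge. Here outcomes are unrestricted, and "no exposure" means that no neighbor is treated. For completely randomized designs on sparse graphs, the answer depends on the estimand and on whether outcomes can be negative.

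**Keywords and phrases:** causal inference; network interference; Horvitz–Thompson; admissibility; shrinkage; maximal independent set.

## 1. Introduction, Summary and Related work

### 1.1. Motivation

The H-T estimator is the usual unbiased estimator of a causal effect in a network experiment. Three questions arise about its mean squared error (MSE): (a) whether another linear estimator is uniformly better; (b) which feature of the design decides this; and (c) whether the common designs have that feature.

Karwa and Airoldi (2023), hereafter KA, address all three. For (a), they multiply the estimator by a constant less than one. For (b), their Theorem 4.1 asserts that it is enough for the number of units at each of the two compared treatment–exposure combinations to be random. For (c), they conclude inadmissibility under Bernoulli and completely randomized designs. Their proof combines a two-case shrinkage lemma with a classification of the potential outcomes at which the variance vanishes.

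The classification has a gap, and the answer to (b) is incorrect. This paper gives a shorter argument, which proves inadmissibility in every case where a constant multiple can prove it. For Bernoulli designs no classification is needed. It suffices to find one assignment that reveals none of the relevant outcomes.

### 1.2. Summary of contributions

1. *Inadmissibility:* A constant multiple of the H-T estimator dominates it if and only if its variance is positive whenever the effect is nonzero (Theorem 4.1). The whole proof is Appendix A.1.
2. *Counterexamples:* Random counts do not imply inadmissibility. This remains so if outcomes are nonnegative and nonlinear competitors are allowed (Proposition 4.1).
3. *Bernoulli designs:* We prove the conclusion of KA for every graph with an edge, every contrast, and every exposure mapping in which level zero means no treated neighbor (Theorem 5.1). The dominating estimator is explicit.
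4. *Completely randomized designs:* On sparse graphs, the conclusion of KA holds for the direct and total treatment effects, outside explicit families of graphs. For the two interference effects, it holds for nonnegative outcomes and fails for unrestricted ones (Theorem 5.2).

### 1.3. Related Work

The estimator is due to Horvitz and Thompson (1952), and the linear class to Godambe (1955). Exposure mappings come from Manski (2013) and Aronow and Samii (2017). The inadmissibility claim appears in an earlier form in Karwa and Airoldi (2018, Section 5.2), which also uses independent sets to construct designs. We know of no proof of the claim by another route, and of no earlier correction.

Improving an estimator by a constant factor goes back at least to Goodman (1953). Godambe and Joshi (1965) prove that the H-T estimator is admissible among linear estimators when the sample size is fixed, and our Theorem 4.2 is their argument with weights added. Shrinking the estimator when the sample size varies is usually attributed to the same paper. We claim neither idea. Our contributions are the exact hypothesis, its verification for network designs, and the counterexamples. LaMotte (1982) characterizes linear admissibility in general models, but we do not need that theory.

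Recent work concerns mainly worst-case risk; see Aronow and Lopatto (2026), Kandiros et al. (2026), and Karwa and Airoldi (2026). The last paper bounds the worst-case variance of unbiased estimators through the odds that a set of potential outcomes is entirely unobserved. Our inequality (5) is a pointwise bound of the same kind.

## 2. Potential Outcomes and Causal Effects under Network Interference

The units $[n]=\{1,\dots,n\}$ are the vertices of a simple undirected graph $G$. Unit $i$ has neighborhood $N_i$, and $N[i]=N_i\cup\{i\}$. We identify an assignment with its treated set $T\subseteq[n]$ and write $z_i=\mathbf 1\{i\in T\}$. An exposure mapping gives unit $i$ a level $e_i=f_i(T\cap N_i)$, and its *status* is $D_i=(z_i,e_i)$. A *table* lists the fixed potential outcomes $Y_i(d)$. The experiment reveals $Y_i(D_i)$.

A *design* is a probability distribution $P$ for $T$. A Bernoulli design treats units independently, with probabilities in $(0,1)$. The completely randomized design (CRD) draws $T$ uniformly among the sets of size $n_t$, leaving $n_c=n-n_t$ controls.

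For two distinct statuses $d_1,d_0$, the estimand is
$$\theta=\frac1n\sum_{i=1}^n\{Y_i(d_1)-Y_i(d_0)\}.$$
Put $I_{ij}=\mathbf 1\{D_i=d_j\}$, $\pi_{ij}=\mathbb E I_{ij}$ and $n_{d_j}=\sum_i I_{ij}$. We assume throughout that every $\pi_{ij}$ is positive, so that the H-T estimator is defined. Since $\pi_{i1}+\pi_{i0}\le1$, every $\pi_{ij}$ is also less than one.

In the *$2\times2$ model*, $e_i=1$ if some neighbor of $i$ is treated, and $e_i=0$ otherwise. KA consider four contrasts in this model.

| Effect | $d_1$ | $d_0$ |
|---|---|---|
| Direct treatment | $(1,0)$ | $(0,0)$ |
| Total treatment | $(1,1)$ | $(0,0)$ |
| Additive interference | $(0,1)$ | $(0,0)$ |
| Total interference | $(1,1)$ | $(1,0)$ |

## 3. Linear estimators and weighted counts

A *linear estimator* has the form $\sum_i w_i(T)Y_i(D_i)$. One estimator *dominates* another if its MSE is no larger at any table and is smaller at some table. Unless we say otherwise, *admissible* means not dominated by a linear estimator.

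We consider two outcome models. In the *unrestricted* model every real table is allowed. In the *nonnegative* model all entries are at least zero. The MSE of a linear estimator is homogeneous of degree two in the table, so adding a bound $|Y_i(d)|\le C$ with $C>0$ does not affect admissibility in either model.

The H-T estimator is
$$\hat\theta=\sum_{i=1}^n(a_iI_{i1}+b_iI_{i0}),\qquad a_i=\frac{Y_i(d_1)}{n\pi_{i1}},\quad b_i=-\frac{Y_i(d_0)}{n\pi_{i0}},\tag{1}$$
and $\mathbb E\hat\theta=\theta$. We call any function of $T$ of the form $\sum_i(a_iI_{i1}+b_iI_{i0})$ a *weighted count*. As the table varies in the unrestricted model, $\hat\theta$ ranges over all weighted counts. In the nonnegative model it ranges over those with $a_i\ge0\ge b_i$ for all $i$.

## 4. Admissibility of the Horvitz–Thompson estimator under a general design

**Definition 1** (Blank assignments). *An assignment is blank if it gives no unit the status $d_1$ or $d_0$.*

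Every weighted count vanishes at a blank assignment.

**Theorem 4.1** (Inadmissibility of H-T, corrected). *Fix any design, exposure mapping and contrast, and either outcome model. Consider the condition*
$$\operatorname{Var}(\hat\theta)>0\quad\text{at every table with }\theta\ne0.\tag{2}$$

*(i) If (2) holds, there is a constant $q\in(0,1)$ such that*
$$\operatorname{MSE}(q\hat\theta)\le q\operatorname{MSE}(\hat\theta)\quad\text{at every table.}\tag{3}$$
*In particular, $\hat\theta$ is inadmissible.*

*(ii) If some blank assignment has positive probability, then (2) holds, and one may take $q=P(n_{d_1}+n_{d_0}>0)$.*

*(iii) If (2) fails, no constant multiple of $\hat\theta$ dominates $\hat\theta$.*

In the unrestricted model, (2) says that no weighted count is almost surely a nonzero constant. The next result is a partial converse against all linear competitors.

**Theorem 4.2** (after Godambe and Joshi, 1965). *In the unrestricted model, suppose that some weighted count with all $2n$ coefficients positive is almost surely constant. Then $\hat\theta$ is admissible. In particular, this holds if $n_{d_1}+n_{d_0}$ is constant.*

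KA call $P$ a *random exposure design* if $\operatorname{Var}(n_{d_1})>0$ and $\operatorname{Var}(n_{d_0})>0$. Their main theorem asserts that $\hat\theta$ is inadmissible under every such design. Two random counts, however, can have a constant sum.

**Proposition 4.1** (Counterexamples). *Both of the following are random exposure designs in the $2\times2$ model.*

*(a) Take the CRD with $n_t=2$ on the four-cycle, and the total interference effect. Then $\hat\theta$ is admissible in the unrestricted model.*

*(b) Let $G$ be the disjoint union of an edge and a triangle. Treat exactly one of the two components, chosen by a fair coin, and take the total treatment effect. Then $\hat\theta$ is admissible among all estimators, linear or not, in both outcome models.*

**Remark 1.** Appendix C.2 of KA aims to show that the variance vanishes only when all the relevant outcomes are zero, which would imply (2). It reaches the relation
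$$c_1(n_{d_1}-\mathbb En_{d_1})=c_2(n_{d_0}-\mathbb En_{d_0})$$
for constants determined by one table, and then uses it for all $c_1,c_2$. In both counterexamples the relation holds only when $c_2=-c_1$. The competitor in KA is a constant multiple of $\hat\theta$, so by part (iii), Theorem 4.1 covers every design for which their construction can succeed.

## 5. Bernoulli and completely randomized designs

### 5.1. The Bernoulli design

In this subsection the exposure mapping is arbitrary, except that level zero means no exposure:
$$e_i=0\quad\Longleftrightarrow\quad T\cap N_i=\varnothing.\tag{E}$$
This covers the $2\times2$ model, the number or fraction of treated neighbors, and the full vector of neighbors' treatments.

**Theorem 5.1.** *Assume (E), and fix any contrast.*

*(a) If $G$ has no isolated unit, then in either outcome model $\hat\theta$ is inadmissible under every design that gives all assignments positive probability.*

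*(b) Under a Bernoulli design in the unrestricted model, $\hat\theta$ is inadmissible if and only if $G$ has an edge. In the nonnegative model it is inadmissible for every $G$.*

The theorem rests on the following observation.

**Lemma 5.1** (Three assignments). *Assume (E), and suppose that $G$ has no isolated unit. Let $M$ be a maximal independent set. For every contrast, one of the assignments $\varnothing$, $[n]$ and $M$ is blank.*

**Remark 2.** If $d_1$ and $d_0$ have the same own treatment, giving every unit the opposite treatment is a blank assignment. For such contrasts, part (a) needs no assumption on the graph or the exposure mapping.

### 5.2. The completely randomized design

A CRD may have no blank assignment in its support. On a sparse graph, blank assignments outside the support can be used instead. Let $\Delta$ be the maximum degree of $G$. A *leaf* is a unit of degree one, and a *pendant edge* is an edge containing a leaf.

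**Theorem 5.2.** *Consider the CRD in the $2\times2$ model. Suppose that $G$ has no isolated unit and that $\min(n_t,n_c)\ge2\Delta^2+2$.*

*(a) For the direct treatment effect, $\hat\theta$ is inadmissible in both outcome models if $\Delta\ge2$. It is admissible in the unrestricted model if $\Delta=1$.*

*(b) For the total treatment effect, $\hat\theta$ is inadmissible in both outcome models, except possibly when the pendant edges form a perfect matching and $n_t\ne n_c$. In that case (2) fails.*

*(c) For the additive and total interference effects, $\hat\theta$ is admissible in the unrestricted model and inadmissible in the nonnegative model.*

The next lemma carries information from the support of the design to all assignments.

**Lemma 5.2.** *Fix any exposure mapping, and suppose that $\min(n_t,n_c)\ge2\Delta^2+2$. If a weighted count $F$ is constant on the sets of size $n_t$, then there are constants $\alpha,\beta$ such that $F(T)=\alpha+\beta|T|$ for every $T\subseteq[n]$.*

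**Remark 3.** The size condition in Theorem 5.2 cannot simply be dropped. For the direct treatment effect on the five-cycle with $n_t=2$, the pair $(n_{d_1},n_{d_0})$ is $(0,1)$ or $(2,0)$. Hence $n_{d_1}+2n_{d_0}=2$, and Theorem 4.2 gives admissibility in the unrestricted model.

## 6. Implications for Practitioners

*Checking a design:* Random counts alone do not show that the H-T estimator can be uniformly improved. With unrestricted outcomes, a constant multiple improves it exactly when the constant $1$ lies outside the span of the $2n$ indicators $I_{ij}$ on the support of the design.

*Size of the gain:* The improvement guaranteed by (3) can be small. Identity (4) below, applied at the table where $\hat\theta=n_{d_1}$, shows that (3) requires $1-q\le\operatorname{Var}(n_{d_1})/\mathbb E(n_{d_1}^2)$. Thus $q$ is close to one when this count is concentrated.

## 7. Discussion

Inadmissibility does not hold for every random exposure design. Theorem 4.1 determines exactly when it follows from shrinkage by a constant, and Theorem 5.1 settles Bernoulli designs under (E).

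We do not give a complete criterion for domination by arbitrary linear estimators. In the unrestricted model, Theorems 4.1 and 4.2 are silent when some weighted count is a nonzero constant but none with positive coefficients is. We leave open the exceptional case of Theorem 5.2(b) and a full treatment of the CRD on dense graphs. The results of KA on Hájek, ratio and conditional estimators are outside our scope.

## Appendix A: Missing proofs from Section 4

### A.1. Proof of Theorem 4.1

For any random variable $X$ on the finite set of assignments and any number $q$, expanding both sides gives
$$q\operatorname{Var}(X)-\mathbb E(qX-\mathbb EX)^2=(1-q)\{q\,\mathbb EX^2-(\mathbb EX)^2\}.\tag{4}$$
Take $X=\hat\theta$. For $q\in(0,1)$, inequality (3) is then equivalent to $(\mathbb EX)^2\le q\,\mathbb EX^2$ at every table.

(i) By (1), the possible $X$ form a nonzero finitely generated cone in the finite-dimensional space $L^2(P)$. In the unrestricted model this cone is a subspace. Finitely generated cones are closed (Rockafellar, 1970, Theorem 19.1), so the members with $\mathbb EX^2=1$ form a compact set. Let $q$ be the maximum of $(\mathbb EX)^2=1-\operatorname{Var}(X)$ on that set. Some table has $\theta\ne0$, so $q>0$, and then (2) gives $q<1$. By scaling, $(\mathbb EX)^2\le q\,\mathbb EX^2$ at every table, which proves (3). By (2), the improvement is strict whenever $\theta\neq0$.

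(ii) Let $A$ be the event that the assignment is not blank, so that $0<P(A)<1$. Since $X$ vanishes outside $A$, the Cauchy–Schwarz inequality gives
$$(\mathbb EX)^2=\{\mathbb E(X\mathbf 1_A)\}^2\le P(A)\,\mathbb EX^2.\tag{5}$$
This yields both (2) and (3) with $q=P(A)$, without using part (i).

(iii) At a table with zero variance and $\theta\neq0$, the MSE of $c\hat\theta$ is $(c-1)^2\theta^2$. For every $c\ne1$ this exceeds $\operatorname{MSE}(\hat\theta)=0$. ∎

### A.2. Proof of Theorem 4.2

Let $\tilde\theta$ be a linear estimator whose MSE is nowhere larger than that of $\hat\theta$. At a table supported on statuses other than $d_1,d_0$, we have $\hat\theta=\theta=0$, so $\tilde\theta=0$ almost surely. Hence $\tilde\theta$ puts no weight on those outcomes.

Index the $2n$ pairs $(i,j)$ by $s$, and write (1) as $\hat\theta=\sum_sx_sI_s$. Then $\tilde\theta=\sum_sx_s(I_s+h_s)$, where $h_s$ is a function of $T$ that vanishes when $I_s=0$. Comparing the two MSEs at the table with $x_s=1$ and all other entries zero gives
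$$\mathbb Eh_s^2+2(1-\pi_s)\,\mathbb Eh_s\le0.\tag{6}$$
In particular, $\mathbb Eh_s\le0$.

By hypothesis, $\hat\theta$ has zero MSE at a table with all $x_s>0$. So does $\tilde\theta$, and hence $\sum_sx_s\mathbb Eh_s=0$ there. It follows that every $\mathbb Eh_s$ is zero. Now (6) gives $h_s=0$ almost surely, so $\tilde\theta=\hat\theta$. ∎

### A.3. Proof of Proposition 4.1

(a) The pair $(n_{d_1},n_{d_0})$ is $(2,0)$ if the treated units are adjacent, and $(0,2)$ otherwise. Both cases occur, and $\pi_{i1}=1/3$ and $\pi_{i0}=1/6$ for every $i$. The counts are random and their sum is constant, so Theorem 4.2 applies.

(b) The pair of counts is $(2,3)$ or $(3,2)$, and every $\pi_{ij}$ equals $1/2$. Call the components $A$ and $B$. If $A$ is treated, $\hat\theta$ takes the value
$$X_A=\frac25\Big\{\sum_{i\in A}Y_i(1,1)-\sum_{i\in B}Y_i(0,0)\Big\}.$$
If $B$ is treated, it takes the symmetric value $X_B$, which depends on a disjoint set of entries.

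Fix any data observed when $A$ is treated. Nonnegative choices of the unobserved entries give $X_B$ any real value, so we can complete the table with $X_B=X_A$. At this table $\hat\theta$ has zero MSE. An estimator that is nowhere worse must therefore return $X_A$ on the given data. The same argument applies when $B$ is treated, so that estimator equals $\hat\theta$. ∎

## Appendix B: Missing proofs from Section 5

### B.1. Proof of Lemma 5.1

No unit in $M$ has a neighbor in $M$, while every unit outside $M$ has one. The three assignments therefore produce only the following statuses.

| Treated set | Possible statuses |
|---|---|
| $\varnothing$ | $(0,0)$ |
| $[n]$ | $(1,e)$ with $e\ne0$ |
| $M$ | $(1,0)$, or $(0,e)$ with $e\ne0$ |

The three rows are disjoint, so one of them contains neither $d_1$ nor $d_0$. ∎

### B.2. Proof of Theorem 5.1

Part (a) follows from Lemma 5.1 and Theorem 4.1(ii).

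For (b), suppose first that $G$ has an edge. Write $\hat\theta=X+X'$, where $X$ collects the terms of (1) from non-isolated units and $X'$ collects the rest. Under a Bernoulli design, $X$ and $X'$ are independent. Let $q$ be the probability that some non-isolated unit has status $d_1$ or $d_0$. Then $0<q<1$, by Lemma 5.1 applied to the graph on the non-isolated units. By independence, (4) and (5),
$$\operatorname{MSE}(qX+X')=\mathbb E(qX-\mathbb EX)^2+\operatorname{Var}(X')\le\operatorname{MSE}(\hat\theta)-(1-q)\operatorname{Var}(X).$$
The improvement is strict at the nonnegative table where $X=I_{i1}$ for a non-isolated unit $i$. Thus $qX+X'$ dominates $\hat\theta$ in both models.

If $G$ has no edge, positivity of the $\pi_{ij}$ forces $\{d_1,d_0\}=\{(1,0),(0,0)\}$. Then $n_{d_1}+n_{d_0}=n$, and Theorem 4.2 gives admissibility in the unrestricted model. Also $\operatorname{Var}(\hat\theta)=\sum_i\pi_{i1}\pi_{i0}(a_i-b_i)^2$. If $a_i\ge0\ge b_i$, this vanishes only when all coefficients are zero. So (2) holds in the nonnegative model. ∎

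### B.3. Proof of Lemma 5.2

Let $B_j$ be the set of units within distance two of $j$, so that $|B_j|\le\Delta^2+1$. Each term of $F$ depends only on the treatments in one closed neighborhood. If $l\notin B_j$, no term involves both $z_j$ and $z_l$. In that case the increment
$$\partial_lF(T)=F(T\cup\{l\})-F(T\setminus\{l\})$$
does not depend on $z_j$.

Suppose that $F$ equals a constant $c$ on the sets of size $s$, where $1\le s\le n_t$. Let $T$ and $T'$ have size $s-1$ and differ by exchanging $j$ and $k$. At least $n_c+1>|B_j\cup B_k|$ units lie outside $T$, so we can choose $l\notin T\cup B_j\cup B_k$. Then also $l\notin T'$, and
$$F(T)=c-\partial_lF(T)=c-\partial_lF(T')=F(T').$$
Such exchanges connect all sets of size $s-1$. By induction, $F$ is constant on the sets of each size at most $n_t$. Interchanging treatment and control handles the larger sizes. Thus $F(T)=\varphi(|T|)$ for some function $\varphi$.

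Finally, fix $j$ and $l\notin B_j$. For $0\le s\le n-2$, take a set $T$ of size $s$ containing neither. The equality $\partial_lF(T\cup\{j\})=\partial_lF(T)$ reads $\varphi(s+2)-\varphi(s+1)=\varphi(s+1)-\varphi(s)$. Hence $\varphi$ is affine. ∎

### B.4. Proof of Theorem 5.2

The admissibility statements follow from Theorem 4.2. The sum $n_{d_1}+n_{d_0}$ equals $n_c$ for the additive interference effect and $n_t$ for the total interference effect. If $\Delta=1$, a unit is unexposed exactly when its partner is a control, so the sum equals $n_c$ for the direct treatment effect.

For the inadmissibility statements we verify (2). Take a table with zero variance, and let $F$ be the weighted count (1). By Lemma 5.2, $F(T)=\alpha+\beta|T|$ for all $T$. We must show that $\theta=\alpha+\beta n_t$ is zero.

(a) Since $\Delta\ge2$, some unit $j$ has no leaf as a neighbor. Indeed, take a unit of degree at least two, and if it is adjacent to a leaf, take that leaf instead. Every unit is exposed under both $[n]$ and $[n]\setminus\{j\}$. These are blank assignments of different sizes, so $\alpha=\beta=0$.

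(b) Let $m$ be the number of pendant edges. We have $F([n])=\sum_ia_i$. Removing $j$ from $[n]$ changes the status of $j$ to $(0,1)$ and that of each adjacent leaf to $(1,0)$. No other status changes, so
$$\beta=a_j+\sum_{i\in N_j,\ i\text{ a leaf}}a_i\qquad\text{for every }j.\tag{7}$$
When $j$ is a leaf, (7) says that the coefficients $a_i$ of the one or two leaves on its pendant edge sum to $\beta$. Summing (7) over all $j$ therefore gives $n\beta=F([n])+m\beta$. Hence
$$F(T)=\beta(|T|-m).$$

Every maximal independent set is blank for this contrast, so $\beta=0$ if one of them has size other than $m$. Choose one leaf from each pendant edge, obtaining an independent set $L$ of size $m$. There are three cases.

- Some unit lies on no pendant edge. It can be added to $L$, so some maximal independent set has size greater than $m$.
- Every unit lies on a pendant edge, and some unit $j$ lies on at least two. Replacing the leaves adjacent to $j$ by $j$ turns $L$ into a maximal independent set of size less than $m$.
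- The pendant edges form a perfect matching. Then $m=n/2$, so $\theta=\beta(n_t-n/2)$, which is zero if $n_t=n_c$.

In the last case, a leaf $i$ with neighbor $i'$ satisfies $I_{i1}-I_{i0}=z_i+z_{i'}-1$. Thus $\sum_{i\in L}(I_{i1}-I_{i0})=n_t-n/2$ almost surely. This weighted count comes from a nonnegative table, so (2) fails in both models when $n_t\ne n_c$.

(c) In the nonnegative model, put $c_i=a_i-b_i\ge0$. For the total and additive interference effects, respectively,
$$F=\sum_ia_iz_i-\sum_ic_iz_i\prod_{k\in N_i}(1-z_k),\qquad F=\sum_ia_i(1-z_i)-\sum_ic_i\prod_{k\in N[i]}(1-z_k).$$
A function on $\{0,1\}^n$ has a unique multilinear expansion, and $F$ is affine. So for each edge $\{j,k\}$ the coefficient of $z_jz_k$ is zero. That coefficient is $c_j+c_k$ in the first case and $-\sum_{i:\,j,k\in N[i]}c_i$ in the second. In either case $c_j=0$. Every unit lies on an edge and $a_j\ge0\ge b_j$, so all $a_j$ and $b_j$ vanish. Hence $\theta=0$. ∎

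## References

P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

P. M. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 11(4):1912–1947, 2017.

V. P. Godambe. A unified theory of sampling from finite populations. *Journal of the Royal Statistical Society, Series B*, 17:269–278, 1955.

V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations. I. *Annals of Mathematical Statistics*, 36(6):1707–1722, 1965.

L. A. Goodman. A simple method for improving some estimators. *Annals of Mathematical Statistics*, 24(1):114–117, 1953.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260):663–685, 1952.

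V. Kandiros, C. Harshaw, and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

V. Karwa and E. M. Airoldi. A systematic investigation of classical causal inference strategies under mis-specification due to network interference. arXiv:1810.08259, 2018.

V. Karwa and E. M. Airoldi. On the admissibility of Horvitz-Thompson estimator for estimating causal effects under network interference. arXiv:2312.01234, 2023.

V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

L. R. LaMotte. Admissibility in linear estimation. *Annals of Statistics*, 10(1):245–255, 1982.

C. F. Manski. Identification of treatment response with social interactions. *The Econometrics Journal*, 16(1):S1–S23, 2013.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
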